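\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem*{newtonalg}{Newton's Algorithm}
\newcommand{\E}{\mathbb{E}}

\title{An Elementary Consistency Proof for Newton's Estimate\\ of a Mixing Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's recursive algorithm estimates a mixing distribution in a single pass through the data. Martin and Ghosh [\textit{Statist.\ Sci.} \textbf{23} (2008) 365--382] showed that it is strongly consistent for finite mixtures, using ODE stability theory and a general convergence theorem for stochastic approximation. We give a short, direct proof of their theorem. The likelihood ratio in the update is replaced by a bounded minorant, after which it suffices to sum one inequality between expectations. No differential equation and no martingale convergence theorem is used, and the sampling densities need not be positive. We also apply the argument to misspecified models and to general parameter spaces.
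\end{abstract}

\section{Introduction}

The purpose of this note is to prove, from first principles, that Newton's recursive estimate \cite{nqz,newton} of a finite mixing distribution converges almost surely to the truth. This is the main theorem of Martin and Ghosh \cite[Theorem~3.4]{mg}.

In a mixture model the observations have density
\begin{equation}\label{E:mix}
\Pi_f(x)=\int_\Theta p(x|\theta)f(\theta)\,d\mu(\theta),
\end{equation}
where the sampling densities $p(\cdot|\theta)$ are known and the mixing density $f$ is to be estimated. Newton's algorithm treats its current estimate as a prior and, on each new observation, moves a short distance toward the posterior. For finite $\Theta$ the idea goes back to Smith and Makov \cite{sm}.

The obstacle to a direct analysis is that the update involves a likelihood ratio which can be very large when the estimate is near the boundary of the simplex. The consistency proofs reviewed in Section~\ref{SS:review} deal with this in one of two ways. Some add a hypothesis that controls the ratio. The others pass to a limiting ordinary differential equation (ODE) and invoke the general theory of stochastic approximation (SA).

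In Section~\ref{SS:main} we observe that only a \emph{lower} bound on the ratio is needed, and that the inequality $4pq\le(p+q)^2$ supplies one that is bounded and still has the right drift. The theorem of Martin and Ghosh then follows in about a page. Section~\ref{S:ext} records two by-products, and Section~\ref{S:discuss} compares the argument with its predecessors. All proofs are in the Appendix, and none relies on a result from the papers cited.

\section{The Recursive Estimate}\label{S:newton}

Let $\nu$ and $\mu$ be $\sigma$-finite measures on the sample space $\mathcal X$ and the parameter space $\Theta$. Each $p(\cdot|\theta)$ is a probability density with respect to $\nu$, and $X_1,X_2,\ldots$ are i.i.d.\ with the density $\Pi_f$ of \eqref{E:mix}.

\begin{newtonalg}
Fix a strictly positive density $f_0$ on $\Theta$ and numbers $w_1,w_2,\ldots\in(0,1)$. Writing $\Pi_n=\Pi_{f_n}$, set
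\begin{equation}\label{E:newton}
f_n(\theta)=f_{n-1}(\theta)\biggl\{1-w_n+w_n\frac{p(X_n|\theta)}{\Pi_{n-1}(X_n)}\biggr\},\qquad n\ge1.
\end{equation}
\end{newtonalg}

We write $K(\cdot,\cdot)$ for the Kullback--Leibler (KL) divergence and $\|\cdot\|$ for the norm of $L_1(\nu)$. The assumptions are as follows.
\begin{itemize}
\item[$\langle\mathrm{A1}\rangle$] $\Theta=\{\theta_1,\ldots,\theta_d\}$, equipped with counting measure.
\item[$\langle\mathrm{A2}\rangle$] $\sum_n w_n=\infty$ and $\sum_n w_n^2<\infty$.
\item[$\langle\mathrm{A3}\rangle$] If two mixing densities satisfy $\Pi_\varphi=\Pi_\psi$ $\nu$-a.e., then $\varphi=\psi$.
\end{itemize}
Under A1 a mixing density is a point $\varphi=(\varphi^1,\ldots,\varphi^d)$ of the probability simplex $\Delta^d$, and we abbreviate $p_k=p(\cdot|\theta_k)$.

\subsection{Review of Earlier Proofs}\label{SS:review}

Ghosh and Tokdar \cite{gt} found a gap in the convergence argument of \cite{newton}. They proved consistency under A1--A3 for sampling densities bounded away from zero and infinity. Their method is to expand the increments of $K(f,f_n)$ into a drift, a martingale difference and a remainder. Tokdar, Martin and Ghosh \cite{tmg} carried this over to general $\Theta$, under the moment condition
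\begin{equation}\label{E:ratio}
\sup_{\theta,\theta',\theta''\in\Theta}\int\biggl\{\frac{p(x|\theta)}{p(x|\theta')}\biggr\}^2p(x|\theta'')\,d\nu(x)<\infty .
\end{equation}
These two papers are the closest to ours, and the idea of expanding and telescoping $K(f,f_n)$ is taken from them.

Martin and Tokdar \cite{mt} treat misspecified models under a condition like \eqref{E:ratio}, using the almost supermartingale theorem of Robbins and Siegmund \cite{rs}. Dixit and Martin \cite{dm} weaken the moment condition, but restrict the weights to $w_n=a/(n+1)$ with $a<2/9$. None of these results contains the theorem of \cite{mg}, which allows all weights satisfying A2 and has no moment condition. For instance, \eqref{E:ratio} already fails for a mixture of $N(0,1)$ and $N(0,4)$.

Martin and Ghosh \cite{mg} assume only A1--A3 and that each $p_k$ is positive $\nu$-a.e. They use $K(f,\cdot)$ as a Lyapunov function to establish global stability of the mean ODE, treating boundary points $f$ separately, and then apply Theorem~5.2.3 of Kushner and Yin \cite{ky}. Martin \cite{martin} applies the same theorem, with a different Lyapunov function, to misspecified finite mixtures.

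The recursion also appears in online learning under the name Soft-Bayes. For constant weights, Orseau, Lattimore and Legg \cite{oll} bound its cumulative log-loss regret without any bound on the likelihood ratios, by means of a reverse Jensen inequality. For decreasing weights they analyze a modified update.

\subsection{Consistency via a Bounded Minorant}\label{SS:main}

Assume A1, and put $p=\Pi_f$ and $q=\Pi_{n-1}$. By \eqref{E:newton},
\begin{equation}\label{E:increment}
K(f,f_{n-1})-K(f,f_n)=\sum_k f^k\log\biggl[1+w_n\biggl\{\frac{p_k(X_n)}{q(X_n)}-1\biggr\}\biggr].
\end{equation}
Expanding the logarithm at this point leaves a remainder involving $(p_k/q)^2$, which is the reason for \eqref{E:ratio}. But the right side of \eqref{E:increment} is increasing in each ratio, so large ratios can only help. We therefore first replace $p_k/q$ by
\begin{equation}\label{E:minorant}
Y_k=\frac{4p\,p_k}{(p+q)^2}\le\frac{p_k}{q}.
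\end{equation}
The two sides agree where $q=p$, so little of the drift is lost. On the other hand, $f^kY_k\le4$ however close $f_{n-1}$ is to the boundary. This leads to the following theorem, proved in Appendix~\ref{SS:proof-main}.

\begin{thm}\label{T:main}
Under \textup{A1--A3}, $f_n\to f$ almost surely, for every $f\in\Delta^d$.
\end{thm}

\begin{remark}
Assumptions A1--A3 are conditions N1, N2, GT1 and GT2 of \cite{mg}. Theorem~\ref{T:main} is thus Theorem~3.4 of that paper, without its further requirement that each $p_k$ be positive $\nu$-a.e. The weights need not be monotone, and $f$ may have zero coordinates.
\end{remark}

\begin{remark}
All the probability in the proof goes into the bound
\begin{equation}\label{E:total}
\E\sum_{n\ge1}w_n\|\Pi_{n-1}-\Pi_f\|^2\le2K(f,f_0)+32d\sum_{n\ge1}\frac{w_n^2}{1-w_n},
\end{equation}
whose right side does not depend on the sampling densities. The rest is deterministic: a sequence that moves by $O(w_n)$ per step, and whose squares are summable against $w_n$, must tend to zero. This principle is familiar from the analysis of gradient methods \cite{ais,bt}. We include a short proof of the case we need.
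\end{remark}

\section{Two Extensions}\label{S:ext}

The results of this section are corollaries of the proof of Theorem~\ref{T:main}, and play no part in it.

\subsection{Misspecified Mixtures}

Martin and Ghosh conjectured that, when the true density lies outside the model, the algorithm attains the smallest KL divergence the model allows. Results of this kind were obtained in \cite{mt} and \cite[Theorem~1]{martin}. In Appendix~\ref{SS:proof-mis} we recover the finite case by a change of dominating measure.

\begin{cor}\label{C:mis}
Assume \textup{A1--A3}, but let the $X_n$ be i.i.d.\ with an arbitrary density $m$ that is positive $\nu$-a.e. Suppose that $f$ minimizes $K(m,\Pi_\varphi)$ over $\varphi\in\Delta^d$, and that the minimum is finite. Then $f_n\to f$ and $K(m,\Pi_n)\to K(m,\Pi_f)$ almost surely.
\end{cor}

\subsection{General Parameter Spaces}

Return to the correctly specified model, and let $\Theta$ be arbitrary, with $p(x|\theta)$ positive and jointly measurable. The role of $d$ in \eqref{E:total} is now played by
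\[
J(f)=\iint\frac{p(x|\theta)^2}{\Pi_f(x)}\,f(\theta)\,d\mu(\theta)\,d\nu(x).
\]
The next result is proved in Appendix~\ref{SS:proof-gen}.

\begin{cor}\label{C:gen}
Assume \textup{A2}. If $K(f,f_0)$ and $J(f)$ are finite, then $\|\Pi_n-\Pi_f\|\to0$ almost surely.
\end{cor}

By Jensen's inequality, $J(f)$ is at most the supremum in \eqref{E:ratio}. So the moment condition here is weaker than that of \cite[Theorem~2]{tmg}. The conclusion is also weaker, since that theorem gives $K(\Pi_f,\Pi_n)\to0$.

\begin{ex}
Let $\Theta=\mathbb R$, let $p(\cdot|\theta)$ be the $N(\theta,\sigma^2)$ density, and let $f$ be the $N(0,\tau^2)$ density. Then \eqref{E:ratio} fails, but $J(f)=1+\tau^2/\sigma^2$. Corollary~\ref{C:gen} applies with any normal $f_0$.
\end{ex}

\section{Discussion}\label{S:discuss}

The proofs of Theorem~\ref{T:main} in comparable generality that we know of \cite{mg,martin} leave the passage from the ODE to the random iterates to a general SA theorem. The present proof needs neither that theorem nor the work of checking its hypotheses: continuity of the mean field, differentiability of a Lyapunov function at the boundary, and global stability.

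It also uses less than the martingale proofs \cite{gt,tmg,mt,dm}, which assume more. Those proofs show that a KL divergence converges almost surely and then identify the limit. Here the divergence enters only through its expectation, and almost sure convergence comes from the fact that a nonnegative random variable with finite mean is finite. The one ingredient that we have not seen in earlier work on this algorithm is the minorant \eqref{E:minorant}.

We have not addressed rates of convergence, for which see \cite{mt,martin}. Nor have we considered the separate N$+$P algorithm of \cite[Section~4]{mg}, which adds a plug-in parameter and a projection step.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Theorem \ref{T:main}}\label{SS:proof-main}

Remove from $\mathcal X$ the points where all the $p_k$ vanish; they are almost surely never observed. Since $f_n\ge(1-w_n)f_{n-1}$, every $f_n$ and every $\Pi_n$ is strictly positive, and each $K_n=K(f,f_n)$ is a bounded nonnegative random variable. Put $p=\Pi_f$ and $a_n=\|\Pi_n-p\|\le2$.

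\medskip
\noindent\textit{Step 1: the bound \eqref{E:total}.}
Fix $n$ and condition on $X_1,\ldots,X_{n-1}$, so that $q=\Pi_{n-1}$ is fixed and $X_n$ has density $p$. Let
\[
u=\frac{p-q}{p+q}\in[-1,1],\qquad Y_k=\frac{4p\,p_k}{(p+q)^2}.
\]
Then $\sum_kf^kY_k=(1+u)^2\ge1+2u$, and so
\begin{equation}\label{E:first}
\int\sum_kf^k(Y_k-1)\,p\,d\nu\ \ge\ \int2up\,d\nu
=\int(p-q)\,d\nu+\int\frac{(p-q)^2}{p+q}\,d\nu\ \ge\ \frac{a_{n-1}^2}{2},
\end{equation}
the last step by the Cauchy--Schwarz inequality. Next, $f^kY_k\le(1+u)^2\le4$ and $Y_k\,p=(1+u)^2p_k\le4p_k$. Using $(Y_k-1)^2\le Y_k^2-2(Y_k-1)$ and \eqref{E:first}, we get
\begin{equation}\label{E:second}
\int\sum_kf^k(Y_k-1)^2\,p\,d\nu\ \le\ \sum_k\int f^kY_k^2\,p\,d\nu\ \le\ 16\sum_k\int p_k\,d\nu\ \le\ 16d.
\end{equation}
Because $4pq\le(p+q)^2$, we have $p_k/q\ge Y_k\ge0$. Also, for $t\ge-w_n$,
\[
\log(1+t)\ge\frac{t}{1+t}=t-\frac{t^2}{1+t}\ge t-\frac{t^2}{1-w_n}.
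\]
Taking $t=w_n\{Y_k(X_n)-1\}$, we deduce from \eqref{E:increment} that
\[
K_{n-1}-K_n\ge w_n\sum_kf^k\{Y_k(X_n)-1\}-\frac{w_n^2}{1-w_n}\sum_kf^k\{Y_k(X_n)-1\}^2 .
\]
Average over $X_n$ using \eqref{E:first} and \eqref{E:second}, and then over the earlier observations:
\[
\E K_{n-1}-\E K_n\ge\frac{w_n}{2}\,\E a_{n-1}^2-\frac{16d\,w_n^2}{1-w_n}.
\]
Summing over $n$ and using $K_n\ge0$ gives \eqref{E:total}. Its right side is finite by A2, so $\sum_nw_na_{n-1}^2<\infty$ almost surely. Fix a sample path on which this holds.

\medskip
\noindent\textit{Step 2: $a_n\to0$.}
Since $\sum_nw_n=\infty$, we have $\liminf_n a_n=0$. By \eqref{E:newton}, $\Pi_n=(1-w_n)\Pi_{n-1}+w_n\Pi_g$, where $g$ is the posterior density at step $n$. Hence $a_n\le a_{n-1}+2w_n$. Cubing, and using $a_{n-1}\le2$ and $w_n\le1$,
\[
a_n^3\le a_{n-1}^3+b_n,\qquad\text{where } b_n=6w_na_{n-1}^2+32w_n^2\ \text{ is summable.}
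\]
Thus $\limsup_na_n^3\le a_j^3+\sum_{i>j}b_i$ for every $j$. Letting $j\to\infty$ along a subsequence on which $a_j\to0$ shows that $a_n\to0$.

\medskip
\noindent\textit{Step 3: $f_n\to f$.}
Any limit point $\varphi$ of $(f_n)$ has $\Pi_\varphi=p$ $\nu$-a.e., because $\|\Pi_\varphi-p\|\le\sum_k|\varphi^k-f_n^k|+a_n$. By A3, $\varphi=f$. As $\Delta^d$ is compact, $f_n\to f$. \qed

\subsection{Proof of Corollary \ref{C:mis}}\label{SS:proof-mis}

Let $p=\Pi_f$, which is positive $\nu$-a.e.\ because $m$ is and $K(m,p)<\infty$. For $0<t\le1/2$, comparing $p$ with the mixture $(1-t)p+tp_k$ gives
\[
\int t^{-1}\log\{1+t(p_k/p-1)\}\,m\,d\nu\le0 .
\]
The integrand is at least $-2m$, so Fatou's lemma, as $t\downarrow0$, yields $\int(p_k/p)\,m\,d\nu\le1$.

Define $d\nu^*=(m/p)\,d\nu$. The observations have density $p$ with respect to $\nu^*$, and $\int p_k\,d\nu^*\le1$ for every $k$. The recursion \eqref{E:newton} does not involve $\nu$, and A3 holds for $\nu^*$ because the two measures have the same null sets. Now Appendix~\ref{SS:proof-main} needs only that $p$ is the density of the data and that each $p_k$ has integral \emph{at most} one. In particular, \eqref{E:first} uses only $\int(p-q)\ge0$ and $\int(p+q)\le2$. That proof therefore applies with $\nu^*$ in place of $\nu$, and $f_n\to f$ almost surely.

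Finally, $c_n=\min\{f_n^k/f^k: f^k>0\}\to1$ and $\Pi_n\ge c_np$, so
\[
K(m,p)\le K(m,\Pi_n)\le K(m,p)-\log c_n,
\]
which gives the second assertion. \qed

\subsection{Proof of Corollary \ref{C:gen}}\label{SS:proof-gen}

Repeat Steps 1 and 2 of Appendix~\ref{SS:proof-main}, with $Y_\theta=4p\,p(\cdot|\theta)/(p+q)^2$ and with integrals against $f\,d\mu$ in place of sums against $f^k$. Each $K_n$ is still bounded, by $K(f,f_0)-\sum_{i\le n}\log(1-w_i)$. The only other use of A1 in these steps is in \eqref{E:second}. There the inequality $Y_\theta\le4p(\cdot|\theta)/p$ gives instead
\[
\iint Y_\theta^2\,p\,f(\theta)\,d\nu\,d\mu(\theta)\le16J(f).
\]
So \eqref{E:total} holds with $J(f)$ in place of $d$, and Step 2 shows that $\|\Pi_n-\Pi_f\|\to0$ almost surely. \qed

\begin{thebibliography}{99}

\bibitem{ais} Alber, Ya.~I., Iusem, A.~N. and Solodov, M.~V. (1998). On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. \textit{Math. Program.} \textbf{81} 23--35.

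\bibitem{bt} Bertsekas, D.~P. and Tsitsiklis, J.~N. (2000). Gradient convergence in gradient methods with errors. \textit{SIAM J. Optim.} \textbf{10} 627--642.

\bibitem{dm} Dixit, V. and Martin, R. (2021). Revisiting consistency of a recursive estimator of mixing distributions. arXiv:2110.02465.

\bibitem{gt} Ghosh, J.~K. and Tokdar, S.~T. (2006). Convergence and consistency of Newton's algorithm for estimating mixing distribution. In \textit{Frontiers in Statistics} (J.~Fan and H.~Koul, eds.) 429--443. Imperial College Press, London.

\bibitem{ky} Kushner, H.~J. and Yin, G.~G. (2003). \textit{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, New York.

\bibitem{martin} Martin, R. (2012). Convergence rate for predictive recursion estimation of finite mixtures. \textit{Statist. Probab. Lett.} \textbf{82} 378--384. arXiv:1106.4223.

\bibitem{mg} Martin, R. and Ghosh, J.~K. (2008). Stochastic approximation and Newton's estimate of a mixing distribution. \textit{Statist. Sci.} \textbf{23} 365--382. arXiv:1102.3592.

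\bibitem{mt} Martin, R. and Tokdar, S.~T. (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. \textit{Electron. J. Stat.} \textbf{3} 1455--1472.

\bibitem{newton} Newton, M.~A. (2002). On a nonparametric recursive estimator of the mixing distribution. \textit{Sankhy\=a Ser. A} \textbf{64} 306--322.

\bibitem{nqz} Newton, M.~A., Quintana, F.~A. and Zhang, Y. (1998). Nonparametric Bayes methods using predictive updating. In \textit{Practical Nonparametric and Semiparametric Bayesian Statistics} (D.~Dey, P.~M\"uller and D.~Sinha, eds.) 45--61. Springer, New York.

\bibitem{oll} Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. In \textit{Algorithmic Learning Theory}. arXiv:1901.02230.

\bibitem{rs} Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \textit{Optimizing Methods in Statistics} (J.~S. Rustagi, ed.) 233--257. Academic Press, New York.

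\bibitem{sm} Smith, A.~F.~M. and Makov, U.~E. (1978). A quasi-Bayes sequential procedure for mixtures. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{40} 106--112.

\bibitem{tmg} Tokdar, S.~T., Martin, R. and Ghosh, J.~K. (2009). Consistency of a recursive estimate of mixing distributions. \textit{Ann. Statist.} \textbf{37} 2502--2522. arXiv:0908.3418.

\end{thebibliography}
\end{document}
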